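\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent{\bf Keywords:} #1}
\newcommand{\G}{{\cal G}}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}

\begin{document}

\title{Distributed Selection on Bounded-Degree Networks: Tradeoffs between Time and Small-Set Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Selection Time and Small-Set Expansion}
\institute{}
\maketitle

\begin{abstract}
We study the median problem on a bounded-degree network of $n$ processors, with one key per processor and with keys and messages of $\Theta(\log n)$ bits. Certain networks built from expanders solve it in $O(\log n)$ steps. We prove that some expansion is necessary for this speed, whether or not the algorithm is comparison-based. Suppose that $n^{\Omega(1)}$ disjoint sets of processors each have at most $w$ leaving edges and at least $w\lceil\lg^3 n\rceil$ members, and let $\lambda=\lg n/\lg(w\lg n)$. Then deterministic algorithms need $\Omega(\lambda\log n)$ steps and randomized ones need $\Omega(\log(2+\lambda)\log n)$ steps, however well the rest of the network is connected. For every $w\le n^{1/3}$ there is such a network that attains both bounds.

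It follows that the median on the mesh of trees takes $\Theta(\log^2n/\log\log n)$ steps deterministically and $\Theta(\log n\log\log n)$ steps with randomization. It also follows that deterministic time $O(\log n)$ forces edge expansion $\Omega(1/\log n)$ for all sets of up to $n^{\Omega(1)}$ processors outside an exceptional set of size at most $\sqrt n$.

\keywords{distributed selection, lower bound, small-set expansion, mesh of trees, pointer chasing}
\end{abstract}

\section{Introduction}

In the distributed selection problem, each of $n$ processors holds a key, and a designated processor must output the $k$th smallest. The {\em median} is the case $k=\lceil n/2\rceil$. Berman and Fukuyama \cite{BF} solve the problem on the complete network in $O(\log n)$ steps with $O(n\log\log n)$ messages. Their algorithm rests on expander graphs, both in its halvers and in the AKS sorting network \cite{AKS}. Expanders give the same running time on a network of bounded degree \cite{L85}. This paper asks how much expansion a bounded-degree network must have to be that fast, and how much time is lost when it has less.

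Selection has been studied on specific topologies since the early 1980s, see Frederickson \cite{F83}. On hypercubic networks, the median can be found in $O(\log n\log^*n)$ steps deterministically \cite{BFMPP} and in $O(\log n)$ steps with randomization \cite{RV}. Random gossip on the complete network also achieves $O(\log n)$ \cite{HMS}. Two earlier lower bounds are closest to ours. Plaxton \cite{P89} proved that comparison-based selection among $N$ keys on $n$ processors takes $\Omega((N/n)\log\log n+\log n)$ time on networks of low expansion. With one key per processor this is $\Omega(\log n)$. Kuhn, Locher and Wattenhofer \cite{KLW} proved the bound $\Omega(D\log_Dn)$ for comparison-based algorithms on certain networks of diameter $D$, by a reduction from a two-party problem. An argument of that kind needs two distant parts of the network that hide very many keys behind very few edges, as happens in a tree. If the parts have $s$ keys and $s^{\Omega(1)}$ leaving edges, as in the mesh of trees, it forces only a constant number of trips across the network.

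We show that numerous bottlenecks slow selection down even if each of them is tiny. Throughout, the network $\G$ is connected and has maximum degree at most a constant $\Delta$. Keys and messages have $b$ bits, where $\lg n\le b\le\kappa\lg n$ for a constant $\kappa$, and local computation is unrestricted. For positive integers $w$ and $h$, a {\em $(w,h)$-pocket} is a set of at least $wh$ processors with at most $w$ leaving edges. We write
\[
\lambda=\frac{\lg n}{\lg(w\lg n)} .
\]
Our first two results are the following. Their hidden constants depend only on $\Delta$, $\kappa$ and $\gamma$.

\begin{theorem}\label{Det}
Let $\gamma>0$ be a constant. If $\G$ contains $n^\gamma$ disjoint $(w,h)$-pockets, every deterministic algorithm for the median on $\G$ takes
\[
\Omega\Big(\Big(1+\min\big\{\lambda,\ \sqrt{h/\lg n}\,\big\}\Big)\log n\Big)
\]
steps in the worst case. \qed
\end{theorem}

\begin{theorem}\label{Rand}
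If in addition $h\ge\lg^3n$, every randomized algorithm that finds the median on $\G$ with probability at least $2/3$ takes $\Omega(\log(2+\lambda)\log n)$ steps in the worst case. \qed
\end{theorem}

\noindent
For example, take a network that sorts in $O(\log n)$ steps, and attach $\sqrt n$ groups of $\lceil\lg^3n\rceil$ processors to it by one edge each. The deterministic time for the median rises to $\Omega(\log^2n/\log\log n)$, which is as slow as on any network of logarithmic diameter.

Our third result shows that Theorem~\ref{Det} is optimal in both parameters, including the square root, and that Theorem~\ref{Rand} is optimal for polylogarithmic $h$.

\begin{theorem}\label{Upper}
For all $w,h$ with $wh\le\sqrt n$, there is a network of $n$ processors and degree $O(1)$ that contains $\lfloor n/(2wh)\rfloor$ disjoint $(w,h)$-pockets, on which the $k$th smallest key can be found
\begin{enumerate}[i)]
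\item deterministically in $O\big(\big(1+\min\{\lambda,\sqrt{h/\lg n}\}\big)\log n\big)$ steps, and
\item without error in $O(\log(2+\lambda)\log n)$ expected steps, if $h\le\lg^{O(1)}n$. \qed
\end{enumerate}
\end{theorem}

The lower bounds tell us what logarithmic time demands of a network.

\begin{corollary}\label{Exp}
For all constants $C,\gamma>0$ there is $\delta>0$ such that the following holds for large $n$. If a deterministic algorithm finds the median on $\G$ in $C\lg n$ steps, there is a set $Z$ of at most $n^\gamma$ processors such that every set $X$ of at most $n^\delta$ processors outside $Z$ has at least $\delta|X|/\lg n$ leaving edges in $\G$. For a randomized algorithm the same holds with $\delta|X|/\lg^3n$. \qed
\end{corollary}

\noindent
By Theorem~\ref{Upper} with $h=\lceil\lg n\rceil$, the order $1/\lg n$ in the deterministic statement cannot be raised. We also obtain both complexities for a classical architecture, one that can sort $\Theta(\sqrt n)$ keys in $O(\log n)$ steps.

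\begin{corollary}\label{Mot}
On the two-dimensional mesh of trees, the median takes\linebreak $\Theta(\log^2n/\log\log n)$ steps deterministically and $\Theta(\log n\log\log n)$ steps with randomization. Both lower bounds also hold on every bounded-degree network whose $m$-node subgraphs have balanced separators of size $O(m^\theta)$, for a constant $\theta<1$. The deterministic one is tight whenever the diameter is $O(\log n)$. \qed
\end{corollary}

The lower bounds encode pointer chasing \cite{NW} in the median, as Guha and McGregor \cite{GM} did for data streams. What is new is the way the pointers are stored. A pointer is a sum of single bits held by many different pockets, and each node of the pointer tree has pockets of its own. A pocket therefore has to conceal only one bit, and only once, so its size does not limit the depth of the tree. Against a deterministic algorithm we can move a sum of $M$ bits by $\Omega(M)$. A random sum moves by about $\sqrt M$, and this accounts for the difference between $\lambda$ and $\log\lambda$. A similar square root underlies the $\log\log n$ pass bound for randomly ordered streams \cite{CJP}.

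Section 2 fixes the model and collects basic facts. Sections 3 and 4 prove Theorems~\ref{Det} and~\ref{Rand}. Section 5 gives the algorithms of Theorem~\ref{Upper}, Section 6 derives the corollaries, and Section 7 lists open problems.

\section{Terminology and Basic Facts}

Computation is synchronous. In one step a processor may send a message of at most $b$ bits along each incident edge. Processors know the network and have unlimited memory. Keys may repeat. An algorithm whose messages carry $O(1)$ keys and $O(\log n)$ further bits runs in this model with constant slowdown. We assume that $n$ is sufficiently large.

Every algorithm needs $\Omega(\log n)$ steps. Indeed, some processor lies at distance $\Omega(\log n)$ from the output processor, and the other keys can be fixed so that its key, one of two values chosen at random, is the median. We call this the {\em distance bound}.

Fix a deterministic algorithm and a family of disjoint pockets. The {\em $t$-step transcript} of a pocket lists the messages that cross its leaving edges, in both directions, in steps $1,\ldots,t$. There are fewer than $4^b$ possible messages, counting silence. Hence for $T\ge1$,
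\begin{equation}\label{Count}
\mbox{a pocket has at most $2^{5wbT}$ possible transcripts of at most $T$ steps.}
\end{equation}
An assignment of keys to a pocket {\em fits} a transcript if the processors of the pocket, started with these keys and given the incoming messages of the transcript, send its outgoing messages.

\begin{lemma}\label{Paste}
Let the input $x'$ arise from $x$ by changing the keys of some pockets, each to an assignment that fits its $t$-step transcript on $x$.
\begin{enumerate}[i)]
\item Every pocket has the same $t$-step transcript on $x$ and $x'$. Every processor outside the changed pockets has the same state after step $t$.
\item A pocket at distance more than $d$ from all the changed pockets has the same $(t+d)$-step transcript on $x$ and $x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Use induction on the steps. A changed pocket that has received the same messages so far sends the same messages next, because its new keys fit. Any other processor has the same key and has received the same messages.

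ii) By i), the states after step $t+j$ differ only within distance $j$ of the changed pockets. So up to step $t+d$, only processors within distance $d-1$ of them send different messages. Both ends of every edge leaving the given pocket are farther away. \qed
\end{proof}

\begin{lemma}\label{Far}
Suppose $\G$ has $n^\gamma$ disjoint $(w,h)$-pockets with $w\le n^{\gamma/4}$, and let $d=\lfloor\frac\gamma4\log_\Delta n\rfloor$. Among them are two families $\A$ and $\B$ of $\lfloor n^{\gamma/4}\rfloor$ pockets each, none containing the output processor, such that every pocket of $\A$ is at distance more than $d$ from every pocket of $\B$.
\end{lemma}
\begin{proof}
Discard the pocket of the output processor, if there is one, and choose $\A$ arbitrarily. At most $|\A|w\Delta^d\le n^{3\gamma/4}$ further processors lie within distance $d$ of these pockets. Choose $\B$ from the remaining pockets that contain none of them. \qed
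\end{proof}

Our algorithms use two known tools. The first is Leighton's $m$-node network of bounded degree that sorts $m$ records in $O(\log m)$ steps \cite{AKS,L85}. A {\em module} is a set of $m\le n$ processors that simulates this network for $2m$ records, with a path and a balanced binary tree laid along the sorted order. In $O(\log n)$ steps a module can sort two records of $O(\log n)$ bits per processor, compute prefix sums, broadcast, and route records to distinct destinations.

The second is the sampling step of Floyd and Rivest \cite{FR}.

\begin{lemma}\label{Sample}
Sample each of $N$ distinct keys independently with probability $\rho$, where $\rho N\ge1$, and put $e=10\sqrt{\rho N}$. Let $u$ and $v$ have ranks $\lfloor\rho k-e\rfloor$ and $\lceil\rho k+e\rceil$ in the sample, where a rank out of range stands for $-\infty$ or $+\infty$. With probability at least $0.9$, the interval $[u,v]$ contains the $k$th smallest key and $O(\sqrt{N/\rho})$ keys in all.
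\end{lemma}
\begin{proof}
Let $S(j)$ count the sampled keys among the $j$ smallest, and let $j_\pm=k\pm\lceil3e/\rho\rceil$. By Chebyshev's inequality, with probability at least $0.97$ we have $|S(j)-\rho j|<e$ for those of $j_-,k,j_+$ that lie in $[1,N]$. The bound at $k$ puts the $k$th key in $[u,v]$. The other two confine the keys in $[u,v]$ to the ranks from $j_-$ to $j_+$. \qed
\end{proof}

\section{The Deterministic Time Lower Bound}

Theorem~\ref{Det} will follow from the next lemma by a choice of parameters.

\begin{lemma}\label{Main}
Let $p,r,d,U$ be positive integers with
\[
U\ge16,\qquad U>r,\qquad (U+1)^{2p+2}\le2^b,\qquad r\lg U\ge28\,wbpd .
\]
Let $\A$ and $\B$ be families of at least $2(3r)^p$ disjoint pockets each, at distance more than $d$ from each other and avoiding the output processor. Suppose each pocket has at least $r$ processors and at most $w$ leaving edges. Then no deterministic algorithm finds the median within $pd$ steps.
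\end{lemma}

We fix an algorithm and prove the lemma in three parts.

\medskip\noindent{\bf The inputs.}
Take the complete $r$-ary tree with depths $0,\ldots,p$, and write $\tau c$ for the $c$th child of a node $\tau$. Define
\[
n_{p+1}=0,\quad M_p=2,\quad M_t=2n_{t+1}\ \ (t<p),\quad n_t=r(M_t+n_{t+1})\ \ (t\le p).
\]
Give each node of depth $t$ its own $M_t$ pockets, from $\A$ if $t$ is even and from $\B$ if $t$ is odd. In each of these pockets name $r$ processors {\em switches} $1,\ldots,r$. The subtree of a node of depth $t$ then has $n_t$ switches. Since $n_0=2r(3r)^p$, there are enough pockets, and $n\ge2n_0$.

Keys are strings of $2p+2$ digits from $\{0,\ldots,U\}$, ordered lexicographically. Shorter strings are completed with zeros. Of the processors that are not switches, $\lceil n/2\rceil-M_0$ hold the key $0\cdots0$ and the others hold $U\cdots U$. These keys never change.

For each depth $t$ we will choose a {\em base vector} $z_t\in\{0,\ldots,U-1\}^r$. The root has the empty label. If $\tau$ has depth $t$ and label $\ell(\tau)$, its $c$th child has the label $\ell(\tau)\,c\,z_t(c)$, which is two digits longer. The input of a pocket of $\tau$ is a vector $a\in\{0,\ldots,U\}^r$, and its switch $c$ holds the key
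\[
\ell(\tau)\;c\;a(c).
\]

The {\em group} $(\tau,c)$ is the set of keys beginning with $\ell(\tau)\,c$. It consists of switch $c$ of each of the $M_t$ pockets of $\tau$, and the $n_{t+1}$ switches in the subtree of $\tau c$. In sorted order the groups $(\tau,1),\ldots,(\tau,r)$ are consecutive. Within the group $(\tau,c)$, a switch of $\tau$ precedes the keys of the subtree if $a(c)\le z_t(c)$, and follows them otherwise. Changing the vectors of the pockets of $\tau$ never moves a key out of its group. The median has position $M_0$ in the first group of the root.

\medskip\noindent{\bf The base vectors.}
Consider a pocket of depth $t$ and a transcript. Call an index $c$ {\em raisable} if some vector $a$ with $a(c)>z_t(c)$ fits the transcript. We choose $z_0,z_1,\ldots,z_p$ in this order so that the following holds.
\begin{quote}
$(*)$ For every pocket of depth $t$, and every transcript of at most $pd$ steps that $z_t$ fits, at least $r/2$ indices are raisable.
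\end{quote}
When $z_t$ is to be chosen, the labels of depth $t$ are known. So the set of vectors that fit a given transcript of a given pocket of depth $t$ is already determined. If this set is not empty, let $a^*$ be its coordinatewise maximum. A uniformly random $z_t$ agrees with $a^*$ in at least $r/2$ coordinates with probability at most
\[
2^rU^{-r/2}\le U^{-r/4}\le2^{-7wbpd}.
\]
By (\ref{Count}) there are at most $n2^{5wbpd}\le2^{6wbpd}$ pairs of a pocket and a transcript. Hence some $z_t$ agrees with every such $a^*$ in fewer than $r/2$ coordinates. If $z_t$ fits the transcript, then $a^*\ge z_t$ coordinatewise, and every index where they differ is raisable. This gives $(*)$.

\medskip\noindent{\bf The adversary.}
For $t=0,\ldots,p$ we find an input $x_t$, a node $\tau$ of depth $t$ and an index $c$ that satisfy the following invariant.
\begin{enumerate}[a)]
\item Every pocket of any depth $t'\ge t$ holds its base vector $z_{t'}$.
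\item The median has position $M_t$ in the group $(\tau,c)$.
\item For at least half of the pockets of $\tau$, the index $c$ is raisable for the $td$-step transcript on $x_t$.
\end{enumerate}
For $t=0$, use the base vectors, the root and $c=1$. Every vector fits the empty transcript and $z_0(1)<U$, so c) holds.

Assume the invariant for some $t<p$, and run the algorithm on $x_t$ for $(t+1)d$ steps. By a) and $(*)$, each pocket of $\tau c$ has at least $r/2$ raisable indices for its resulting transcript. So some index $c'$ is raisable for at least half of these pockets. Put
\[
y=(c'-1)(M_{t+1}+n_{t+2})+M_{t+1}\ \le\ n_{t+1}=M_t/2 .
\]
By c), we can give each of $y$ pockets of $\tau$ a new vector $a$ that fits its $td$-step transcript and has $a(c)>z_t(c)$. Call the new input $x_{t+1}$. It satisfies a) for $t+1$.

In the group $(\tau,c)$, exactly $M_t-y$ keys now precede the subtree of $\tau c$. The median thus has position $y$ among the keys of that subtree, which is position $M_{t+1}$ in the group $(\tau c,c')$. This is b). The pockets of $\tau$ and those of $\tau c$ belong to opposite families. By Lemma~\ref{Paste} ii), the latter have the same $(t+1)d$-step transcripts on $x_{t+1}$ as on $x_t$. This is c).

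At $t=p$, the median is the second of two equal keys $\ell(\tau)\,c\,z_p(c)$ that make up their group. By c), we can change one pocket so that one of the two keys increases and the $pd$-step transcript is kept. The median increases. By Lemma~\ref{Paste} i), the state of the output processor after step $pd$ stays the same. The algorithm therefore fails on one of the two inputs, and Lemma~\ref{Main} is proved.

\medskip\noindent{\bf Proof of Theorem~\ref{Det}.}
For a sufficiently small constant $\varepsilon>0$, let
\[
p=\Big\lfloor\varepsilon\min\big\{\lambda,\sqrt{h/\lg n}\big\}\Big\rfloor .
\]
If $p=0$, the distance bound suffices. Otherwise $\lambda\ge1/\varepsilon$, so $w\le n^\varepsilon$, and Lemma~\ref{Far} provides $\A$, $\B$ and $d=\Theta(\log n)$. Set
\[
r=w\min\{h,\lceil\lg^3n\rceil\},\qquad U=\lfloor n^{1/(8p)}\rfloor .
\]
We have $3r\le(w\lg n)^4$ and $(w\lg n)^p\le n^\varepsilon$. Thus $2(3r)^p\le2n^{4\varepsilon}$, so the families are large enough. Also $n^{1/(8p)}\ge(w\lg n)^{1/(8\varepsilon)}$, which gives $U>r$ and $U\ge16$. Next, $(U+1)^{2p+2}\le U^{8p}\le n\le2^b$. Finally, $\lambda\le\lg n$ implies $r\ge wp^2\varepsilon^{-2}\lg n$, and so
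\[
r\lg U\ \ge\ \frac{wp^2\lg n}{\varepsilon^2}\cdot\frac{\lg n}{16p}\ \ge\ 28\,wbpd ,
\]
because $b\le\kappa\lg n$ and $d\le\lg n$. By Lemma~\ref{Main}, more than $pd$ steps are needed. \qed

\section{The Randomized Time Lower Bound}

We now prove Theorem~\ref{Rand}. Let $r=w\lceil\lg^3n\rceil$, so that every pocket has at least $r$ processors. If $r^{36}>n^{\gamma/4}$, then $\lambda=O(1)$ and the distance bound suffices. Otherwise let $p\ge1$ be the largest integer with $r^{6^{p+1}}\le n^{\gamma/4}$. Then $p=\Theta(\log(2+\lambda))$ and $p\le\lg\lg n$. Take $\A$, $\B$ and $d$ from Lemma~\ref{Far}.

We construct a random input on which every deterministic algorithm of $pd$ steps is correct with probability $o(1)$. The theorem then follows by fixing the coins of a randomized algorithm.

\medskip\noindent{\bf The random input.}
Define
\[
n_{p+1}=r,\qquad M_t=n_{t+1}^3,\qquad g_t=M_t(1+n_{t+1}),\qquad n_t=rg_t\qquad(0\le t\le p).
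\]
Since $n_t\le n_{t+1}^6$, we have $n_0\le n^{\gamma/4}$. We lay out key values in increasing order as nested {\em segments}.
\begin{enumerate}[$\bullet$]
\item A segment of depth $p+1$ consists of $r$ distinct fixed keys.
\item A segment of depth $t\le p$ consists of $r$ consecutive {\em groups}. Each group has a {\em low} value, then $M_t$ segments of depth $t+1$, then a {\em high} value.
\item A segment of depth $t\le p$ has its own $M_t$ pockets, from $\A$ if $t$ is even and from $\B$ if $t$ is odd. Each pocket has $r$ switches and an independent uniform vector $a\in\{0,1\}^r$. Its switch $c$ holds the low value of group $c$ if $a(c)=1$, and the high value otherwise.
\end{enumerate}
A group of depth $t$ contains $g_t$ keys, and a segment contains $n_t$. We use one segment of depth $0$, which needs $O(n_0)$ different values. Its fixed keys are placed on arbitrary processors other than the switches.

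Call a position $o$ in a group of depth $t$ {\em safe} if $M_t<o\le g_t-M_t$. At most a fraction $2/r$ of the positions are unsafe. If $y$ of the $M_t$ switches of the group are low, then a safe position $o$ is position $o-y$ among the keys of its subsegments. All remaining processors get fixed keys below or above the whole layout, in such numbers that the median has a safe position in the first group of depth $0$.

\medskip\noindent{\bf What the transcripts reveal.}
Fix a deterministic algorithm. Let $Y_t$ consist of the vectors of all pockets of depth less than $t$, and the $td$-step transcripts of all pockets. By Lemma~\ref{Paste} i), the inputs with a given value of $Y_t$ form a product set. So given $Y_t$, the vectors of depth at least $t$ are independent, and each is uniform on the set of vectors that fit its own transcript.

For a pocket $P$ of depth $t$, let $H_P(c)$ be the entropy of $a(c)$ when $a$ is uniform on the vectors that fit the $td$-step transcript of $P$. Call group $c$ of a segment of depth $t$ {\em hidden} if
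\[
\sum_P\big(1-H_P(c)\big)\le M_t/4 ,
\]
where $P$ ranges over the pockets of the segment. Let $E_t$ be the event that the median has a safe position in a hidden group of depth $t$. This event is determined by $Y_t$, and $E_0$ always holds.

Put $K=7wbpd$. Call the vector of a pocket {\em typical} if every transcript of at most $pd$ steps that it fits is fitted by at least $2^{r-K}$ vectors. By (\ref{Count}), the probability that some pocket has an atypical vector is at most $n2^{5wbpd-K}\le1/n$. If the vector of $P$ is typical, subadditivity of entropy gives $\sum_c(1-H_P(c))\le K$. Consequently,
\begin{equation}\label{Hidden}
\mbox{a segment with typical vectors has at most $4K$ groups that are not hidden.}
\end{equation}

\begin{lemma}\label{Smooth}
Condition on a value of $Y_t$ for which $E_t$ holds, and let $y$ be the number of low switches in the group of depth $t$ that contains the median. The distribution of $y$ is unimodal, and each value has probability $O(M_t^{-1/2})$.
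\end{lemma}
\begin{proof}
The number $y$ is a sum of independent bits, so its distribution is log-concave and hence unimodal. At least $M_t/2$ of the bits have entropy at least $1/2$, so $y$ has variance $\sigma^2=\Omega(M_t)$. The characteristic function of $y$ has modulus at most $\exp(-\sigma^2(1-\cos\xi))$ at $\xi$. Fourier inversion bounds each probability by $O(1/\sigma)$. \qed
\end{proof}

\begin{lemma}\label{Step}
Let $\eta=(4K+2)/r$. For each $t<p$, the probability that $E_t$ holds and $E_{t+1}$ fails is at most $2\eta+1/n$.
\end{lemma}
\begin{proof}
Condition on a value of $Y_t$ for which $E_t$ holds. Condition also on the vectors of depths $t+1,t+3,\ldots$. We may assume that those of depth $t+1$ are typical, at a total cost of $1/n$ in probability. By independence, the second conditioning does not change the distribution of $y$.

The vectors that remain random have depths $t,t+2,\ldots$. Their pockets lie in the family opposite to depth $t+1$, and each vector ranges over those that fit its $td$-step transcript. By Lemma~\ref{Paste} ii), the $(t+1)d$-step transcripts of the pockets of depth $t+1$ are now determined. It is therefore determined which groups of depth $t+1$ are hidden.

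The median has position $o-y$ among the keys of the subsegments of its group, where $o$ is fixed. The subsegments divide these positions into blocks of length $n_{t+1}$. Call a position {\em bad} if it is unsafe in its group of depth $t+1$, or if that group is not hidden. By (\ref{Hidden}), at most a fraction $\eta$ of each block is bad.

Let $f$ be the probability mass function of $o-y$, and let $\mu$ be its maximum. By Lemma~\ref{Smooth}, the differences $\max_If-\min_If$ over the blocks $I$ add up to at most $2\mu$, and $n_{t+1}\mu=O(n_{t+1}^{-1/2})=o(1)$. The probability of a bad position is thus at most
\[
\sum_I\eta\,n_{t+1}\max_If\ \le\ \eta\,(1+2n_{t+1}\mu)\ \le\ 2\eta .
\]
If the position is not bad, $E_{t+1}$ holds. \qed
\end{proof}

We have $\eta=O(p/\lg n)$. By Lemma~\ref{Step}, the event $E_p$ fails with probability $O(p^2/\lg n)=o(1)$. Condition on a value of $Y_p$ for which it holds. By Lemma~\ref{Paste} i), the answer of the output processor after $pd$ steps is then fixed. The median, however, is the $(o-y)$th of a list of distinct fixed keys. By Lemma~\ref{Smooth}, it equals that answer with probability $o(1)$. This completes the proof of Theorem~\ref{Rand}.

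\section{Selection Algorithms That Meet the Lower Bounds}

This section proves Theorem~\ref{Upper}. The network is built by the following rules.
\begin{enumerate}[$\bullet$]
\item Form $\lfloor n/(2wh)\rfloor$ pockets of $wh$ processors each. The other processors, at least $n/2$ of them, form the {\em core}. The core and each pocket is a module.
\item Give each processor of a pocket its own {\em twin} in the core.
\item Divide each pocket into $w$ {\em lanes} of $h$ consecutive processors. Span each lane by a balanced binary tree, do the same for its $h$ twins, and join the two roots by an edge.
\end{enumerate}
The degree is $O(1)$, the diameter is $O(\log n)$, and each pocket has $w$ leaving edges. A pocket can {\em export} up to $w\lg n$ records, at most one per processor, to distinct twins in $O(\log n)$ steps. It spreads them evenly over its lanes and pipelines them along the trees.

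The two deterministic algorithms cut the keys into digits and find one digit of the answer per phase. A key is {\em live} if it begins with the digits found so far. The core keeps the rank of the answer among the live keys.

\medskip\noindent{\bf Algorithm 1, with digits of $\lfloor\lg(w\lg n)\rfloor$ bits.} Each phase does the following.
\begin{enumerate}[1.]
\item Each pocket sorts the next digits of its live keys. It exports each distinct digit once, with its multiplicity.
\item The core adds the next digits of its own live keys. By sorting and prefix sums it finds the next digit of the answer and the new rank. It broadcasts the digit.
\end{enumerate}
A pocket exports at most $w\lg n$ records per phase, and there are $O(\lambda)$ phases. The running time is $O(\lambda\log n)$.

\medskip
Suppose now that $\sqrt{h/\lg n}<\lambda$, and put $q=\lceil\sqrt{h/\lg n}\,\rceil=O(\lg n/\lg\lg n)$. The next algorithm sends one digit of each key in advance, namely the digit that a Patricia trie \cite{M68} would branch on.

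\medskip\noindent{\bf Algorithm 2, with $q$ digits of $\lceil b/q\rceil$ bits.}
\begin{enumerate}[1.]
\item Sort each pocket, so that a lane holds keys $x_1\le\cdots\le x_h$. For $m>1$, the {\em hint} of $x_m$ is the first digit position where $x_m$ differs from $x_{m-1}$, together with the digit of $x_m$ there. If the two keys are equal, the hint says so.
\item Each lane concatenates its hints and sends the list to all its twins.
\item For $j=1,\ldots,q$, run the following phase. The live keys of a lane form a range $x_i,\ldots,x_{i'}$. The lane sends its twins $i$, $i'$ and the $j$th digit of $x_i$, or reports that the range is empty. The twins compute the $j$th digits of these keys, and the core proceeds as in Step 2 of Algorithm 1.
\end{enumerate}
The twins have enough information in Step 3. For $i<m\le i'$, the keys $x_m$ and $x_{m-1}$ agree in their first $j-1$ digits. So either the hint of $x_m$ gives its $j$th digit, or that digit equals the $j$th digit of $x_{m-1}$.

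A hint has $O(b/q)$ bits, since $\lg q=O(b/q)$. In Step 2, a tree node of height $l$ forwards its part of the list in $O(1+2^l/q)$ steps, and the broadcast to the twins is pipelined. Step 2 thus takes $O(\log n+h/q)$ steps. The total is $O(h/q+q\log n)=O(q\log n)$. Together with Algorithm 1, this proves part i).

\medskip
For part ii), break ties by processor numbers. The live keys are now those in the current interval known to contain the answer, and $N$ is their number.

\medskip\noindent{\bf Algorithm 3, randomized.}
\begin{enumerate}[1.]
\item While $N>\max\{w,(h\lg n)^2\}$, run the following phase. Sample the live keys with probability $1/h$, send the sample to the core, and find the interval of Lemma~\ref{Sample}. Count the live keys below and inside it. Adopt it if it contains the answer and at most $N^{3/4}$ live keys. Abandon the phase if some lane has more than $\lg n$ sampled keys.
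\item If $N\le w$, export all live keys and finish in the core.
\item Otherwise, repeatedly choose a random live key, compute its rank, and discard the side that does not contain the answer, until the answer is found.
\end{enumerate}
A phase takes $O(\log n)$ steps. A lane has at most one sampled key in expectation, so a phase is abandoned with probability at most $n/\lfloor\lg n\rfloor!=o(1)$. In Step 1 we have $\sqrt{Nh}=o(N^{3/4})$. By Lemma~\ref{Sample}, a phase then succeeds with probability at least $0.8$, and the expected number of phases is $O(\log(2+\lambda))$. Step 3 is reached only if $w<N\le\lg^{O(1)}n$, in which case $\log\lambda=\Theta(\log\log n)$. It takes $O(\log N)=O(\log\log n)$ expected iterations of $O(\log n)$ steps each. Theorem~\ref{Upper} follows.

\section{Necessary Expansion and the Mesh of Trees}

\noindent{\bf Proof of Corollary~\ref{Exp}.}
Let $\delta\le\gamma/4$ be small. Call a nonempty set of at most $n^\delta$ processors {\em narrow} if it has fewer leaving edges than the corollary claims. Let $Z$ be the union of a maximal family of disjoint narrow sets. No narrow set avoids $Z$, so it remains to show that $|Z|\le n^\gamma$.

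Suppose not. Then the family has at least $n^{\gamma-\delta}$ members, each with between $1$ and $n^\delta$ leaving edges. At least $n^{\gamma/2}$ of them have the same number $w$ of leaving edges. These are $(w,h)$-pockets, with $h=\lfloor\delta^{-1}\lg n\rfloor$ in the deterministic case and $h=\lfloor\delta^{-1}\lg^3n\rfloor$ in the randomized case. Moreover $\lambda\ge1/(2\delta)$. The constants in Theorems~\ref{Det} and~\ref{Rand} do not depend on $\delta$. For small $\delta$ these theorems therefore give more than $C\lg n$ steps, a contradiction. \qed

\medskip
For $m$ a power of two, the {\em mesh of trees} \cite{L92} has an $m\times m$ array of leaves, with a complete binary tree over each row and over each column. It has $n=3m^2-2m$ processors, degree at most $3$ and diameter $O(\log n)$. It sorts $m$ keys placed on its diagonal in $O(\log n)$ steps, by broadcasting them along rows and columns, comparing all pairs and adding the results.

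\medskip\noindent{\bf Proof of Corollary~\ref{Mot}.}
For the lower bounds it suffices to find $n^{\Omega(1)}$ disjoint $(w,\lceil\lg^3n\rceil)$-pockets with $w\le\lg^{O(1)}n$, since then $\lambda=\Theta(\log n/\log\log n)$.

In the mesh of trees, take a power of two $j=\Theta(\lg^4n)$. Each aligned $j\times j$ block of leaves, together with its row and column subtrees, has at least $j^2$ processors and $2j$ leaving edges. These sets are disjoint.

In a network with separators of size $O(m^\theta)$, we may assume $\theta>0$. Put $s=(\lg n)^{4/(1-\theta)}$. Recursive separation removes $O(ns^{\theta-1})$ processors and leaves components of size at most $s$, as in \cite{LT}. Combine the components into $\Omega(n/s)$ sets of between $s$ and $2s$ processors. The degree is bounded, so at least half of these sets have $O(s^\theta)=O(s/\lg^4n)$ leaving edges.

The deterministic upper bound is the usual radix search, and it works on any network of diameter $O(\log n)$. Use digits of $\lfloor\lg\lg n\rfloor$ bits. In each phase, count the live keys for each of the at most $\lg n$ values of the next digit, pipelining the counts up a breadth-first tree. There are $O(\log n/\log\log n)$ phases of $O(\log n)$ steps.

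It remains to give the randomized algorithm for the mesh of trees. First, each internal node sends its key to the rightmost leaf of its left subtree. These paths are edge-disjoint, and each leaf ends with at most three keys. Ties are broken as before.

In a phase with $N$ live keys, call a row {\em heavy} if it has more than $\sqrt N$ of them. Assign the live keys of heavy rows to their column trees, and all other live keys to their row trees. There are fewer than $\sqrt N$ heavy rows, so no tree is assigned more than $3\sqrt N$ keys. Sample the live keys with probability $\rho=1/(4\sqrt N)$. With probability $1-o(1)$, the sample has at most $m$ keys and at most $\lg n$ of them are assigned to any one tree. Otherwise the phase is abandoned.

Number the sampled keys by prefix sums on a breadth-first tree. If the $j$th is assigned to row $i$, send it through that row tree to the leaf $(i,j)$, and then through column tree $j$ to the leaf $(j,j)$. Afterwards treat the keys assigned to columns symmetrically. Each tree carries $O(\log n)$ keys, so with pipelining this takes $O(\log n)$ steps. Sort the sample, and check the interval of Lemma~\ref{Sample} by counting. With constant probability, $O(\sqrt{N/\rho})=O(N^{3/4})$ keys stay live. After $O(\log\log n)$ expected phases only $O(1)$ keys are live, and they are sent to the output processor. The expected time is $O(\log n\log\log n)$. Stopping at three times the expectation gives success probability at least $2/3$. \qed

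\section{Concluding Remarks and Open Problems}

Corollary~\ref{Exp} gives a necessary condition for logarithmic time, and we have not shown it to be sufficient. The butterfly is the natural test case. Its subbutterflies of polynomial size have expansion $\Theta(1/\log n)$, which is exactly where Theorem~\ref{Det} stops improving on the distance bound. Our method thus does not decide whether the factor $\log^*n$ in \cite{BFMPP} is necessary. For randomized algorithms, the expansion required for logarithmic time lies between the orders $1/\log^3n$ and $1/\log n$, and it would be interesting to determine it. One may also ask whether every bounded-degree expander admits deterministic selection in $O(\log n)$ steps.

\end{document}
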